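# Mergers versus Research Joint Ventures: The Limits of the Deep-Pocket Defence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a merger benefit consumers because higher prices finance R&D? We compare a merger with a research joint venture (RJV) when firms choose projects aimed at one innovation and pay for them out of current profits or at an external finance premium. Below a threshold premium that depends only on product market payoffs, consumers prefer the RJV for all project costs and budgets. Consider an industry-wide merger in a symmetric market, and a cost reduction that the RJV would license to its members. If monopoly pass-through is non-decreasing in price and currently equals $\tau$, the threshold is at least $\tau^{1/(\tau-1)}-2$. This sharp bound gives $e-2\approx72\%$ for log-concave demand and $200\%$ for concave demand. In asymmetric logit markets, with an RJV that markets its results jointly, the threshold is at least $71\%$ if no outsider's share exceeds one third. With a dominant outsider, the merger can be better at any positive premium. The thresholds extend to general research technologies and financing, in expectation over sufficiently dispersed budgets.

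**JEL Codes:** L13, L24, L41, O31

**Keywords:** Innovation, Mergers, Research Joint Ventures, Financial Constraints, Pass-Through

## 1 Introduction

Firms that want to merge often say that they cannot afford to invest on their own. *Vodafone* and *Three* argued that each lacked the scale to fund a modern mobile network, and their UK merger was cleared in 2024 subject to investment commitments. In the same year, Draghi (2024) proposed an innovation defence in European merger control. One argument for such a defence goes back to Schumpeter (1942). Outside finance for research is expensive and market power generates cash, so consumers who pay more today may get the innovation sooner. We call this the *deep-pocket defence*.

Competition policy credits a merger only with benefits that less restrictive means cannot achieve (Farrell and Shapiro, 2001). Brunner, Letina and Schmutzler (2024), henceforth BLS, show that a research joint venture (RJV) pools budgets and eliminates duplicate projects just as a merger does. However, their comparison does not settle the matter. It is ambiguous when the merged firm gains more from innovating than the RJV. Moreover, their budgets are exogenous, which leaves out the source of funds that is specific to a merger: the profit from higher prices.

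This paper determines when that source of funds can make a merger better for consumers than an RJV. We use the project choice model of BLS, with repeated rounds of research and budgets that depend on current profits. There is one innovation, and firms outside the agreement do no research. The RJV's members compete as before until it succeeds. It may then charge them a royalty or, in asymmetric markets, sell the improved products jointly.

Our central result rests on a bound on how much a merger can shorten the wait for the innovation. Suppose that each dollar of external finance costs $1+\rho$. Any additional project that the merged firm pursues is one for which the RJV has declined to borrow, so it returns less than $1+\rho$ per dollar. Consumers obtain some multiple of this return, but they lose some multiple of each dollar that higher prices raise. Comparing the two gives a threshold for $\rho$ below which consumers prefer the RJV, whatever the project costs, budgets and time horizon.

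The threshold is high in standard markets. Take an industry-wide merger of symmetric firms and a cost-reducing innovation. Suppose that the monopoly pass-through rate is non-decreasing in price and equals $\tau$ at the current price. Then the defence fails unless
$$\rho>\tau^{1/(\tau-1)}-2 .$$
This holds for any number of firms, for price or quantity competition, and for innovations of any size. The bound is sharp. Under this monotonicity condition, the premium must exceed $72\%$ (more precisely, $e-2$) with log-concave demand and $200\%$ with concave demand. By comparison, Hennessy and Whited (2007) estimate marginal costs of issuing equity that start at about $5\%$ for large firms and $11\%$ for small firms.

Next, we allow for asymmetric multiproduct firms and outsiders under logit demand. If no outsider's share exceeds one third, the defence requires a premium above $71\%$. By contrast, when an outsider holds more than $62\%$ of the market, the merger can be better than the RJV at any positive premium. Thus, in these markets, the defence is credible mainly for firms that challenge a large rival.

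Finally, we admit lumpy projects, learning, saving and general financial frictions. The same thresholds then hold in expectation, provided that the authority's belief about budgets is single-peaked and sufficiently dispersed.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 derives the threshold and evaluates it in symmetric markets. Section 5 treats asymmetric markets and general technologies. Section 6 concludes. Proofs are in the Appendix.

## 2 Relation to the Literature

**RJVs and financial constraints:** The closest paper is BLS, which builds on the project choice model of Letina (2016). Our Lemma 1 is their investment rule. We resolve their ambiguous comparison of mergers and RJVs for ventures that can charge royalties, and we add the link from prices to budgets. Hall and Lerner (2010) survey the evidence that internal funds matter for R&D. Fumagalli, Motta and Tarantino (2022) study acquisitions of financially constrained start-ups, where the acquirer supplies funds it already has.

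**Mergers and innovation:** Federico, Langus and Valletti (2018), Denicolò and Polo (2018), Bourreau, Jullien and Lefouili (2024), D'Annunzio et al. (2026) and Moraga-González and Motchenkova (2026) analyze how mergers change the *incentive* to invest. Motta and Tarantino (2021) also compare mergers with agreements that cover only investment. Our subject is the *ability* to invest. We know of no earlier bound on the financing friction that is needed to justify a merger.

**Licensing:** Lemma 3 applies the replacement effect of Arrow (1962). See Kamien and Tauman (1986) on royalties, and Fauli-Oller and Sandonis (2003) on licensing as an alternative to merger.

**Incidence:** Our threshold is a ratio test in the spirit of Kaplow (1984) and Gilbert and Shapiro (1990), who weigh a patentee's reward against the loss it causes. To evaluate it, we use the relation between pass-through and surplus in Weyl and Fabinger (2013). We compare demand with the constant pass-through family of Bulow and Pfleiderer (1983), much as Anderson and Renault (2003) do for surplus bounds. Section 5.1 uses the equilibrium characterization of Nocke and Schutz (2018).

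## 3 Model

A group of $n\ge2$ firms, the *parties*, either merges ($m$) or forms an RJV ($v$). Other firms may sell in the market, but they do no research. There are periods $t=0,\dots,T$, with $T\geq 1$. Period $t$ has discounted length $w_t>0$, and $\bar w=\sum_tw_t$. All costs and budgets are present values.

As long as there has been no success, each period $t<T$ offers a fresh set of projects $[0,1)$. Exactly one of them is correct. Its location is uniform and independent across periods. Project $\theta$ costs $C_t(\theta)$, where $C_t$ is differentiable and strictly increasing, $C_t(0)=0$ and $C_t(\theta)\to\infty$ as $\theta\to1$. Let $G_t(\theta)=\int_0^\theta C_t$. If the parties invest in the correct project in period $t$, they have the innovation from period $t+1$ on.

The table lists the parties' joint profit and consumer surplus per unit of time. Profits are non-negative. If the size of the innovation is random, with a distribution that does not depend on the project, the last column contains expected values.

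| | Before success | After success |
|---|---|---|
| RJV | $\Pi_0,\ CS_0$ | $\Pi_I,\ CS_I$ |
| Merger | $\Pi_0^m,\ CS_0^m$ | $\Pi_I^m,\ CS_I^m$ |

As in BLS, the RJV does not induce collusion. Members' contributions are fixed before prices are set, so that $\Pi_0$ and $CS_0$ are the payoffs under the status quo. Define
$$g=\Pi_0^m-\Pi_0,\quad L=CS_0-CS_0^m,\quad W=\Pi_I-\Pi_0,\quad W^m=\Pi_I^m-\Pi_0^m,\quad \Gamma=CS_I-CS_0 .$$
Thus $g$ is the rent from the merger and $L$ is the associated consumer loss. The RJV's success is worth $W$ to its members and $\Gamma$ to consumers.

**Assumption 1 (Product market payoffs).**

(i) The merger raises profits and harms consumers: $g>0$ and $L>0$.

(ii) The RJV gains more from the innovation: $W>W^m>0$.

(iii) After success, the RJV is no worse for consumers than the merger, and the merged firm's innovation does not hurt them: $CS_I\ge CS_I^m\ge CS_0^m$.

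We verify Assumption 1 in each market that we study.

Both organizations pool the parties' funds and maximize expected joint profit net of research and financing costs. Their internal funds in period $t$ are
$$B_t^v=B_t+\phi w_t\Pi_0,\qquad B_t^m=B_t+\phi w_t\Pi_0^m .$$
Here $B_t\ge0$ is an exogenous budget, and $\phi\ge0$ is the amount that a dollar of current profit adds to it. BLS consider $\phi=0$. With $\phi=1$, all current profit is available for research. Each dollar spent beyond internal funds costs $1+\rho$, where $\rho>0$. Unspent funds are paid out; Section 5.2 allows for saving.

**Definition 1.** A *research environment* consists of $T$ and the sequences $(w_t)$, $(C_t)$ and $(B_t)$. The RJV *dominates* the merger if expected consumer surplus is strictly higher under the RJV in every research environment.

## 4 Effects of Mergers

### 4.1 Optimal Project Choice

Write $W^v=W$. For $j\in\{v,m\}$, let $J_t^j$ be the expected sum of forgone profits, research costs and financing costs from period $t$ on, given no earlier success. The cheapest way to succeed with probability $\theta$ is to invest in $[0,\theta)$. Hence $J_T^j=w_TW^j$ and
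$$J_t^j=w_tW^j+\min_{\theta}\Big\{(1-\theta)J_{t+1}^j+G_t(\theta)+\rho\max\{G_t(\theta)-B_t^j,0\}\Big\}.\tag{1}$$
Suppressing the period, define three cut-offs by
$$(1+\rho)C_t(\theta_j^\rho)=J_{t+1}^j,\qquad C_t(\theta_j^u)=J_{t+1}^j,\qquad G_t(\theta_j^B)=B_t^j,$$
with $\theta_j^B=1$ if the last equation has no solution.

**Lemma 1 (Investment strategies; BLS).** *In period $t$, organization $j$ invests in $[0,\theta_t^j)$, where $\theta_t^j=\max\{\theta_j^\rho,\min\{\theta_j^B,\theta_j^u\}\}$.*

The expected discounted *waiting time* for the innovation is
$$N^j=\sum_{t=0}^Tw_t\prod_{s<t}(1-\theta_s^j).$$

**Lemma 2 (Effect of the merger on the waiting time).** *Under Assumption 1, in every research environment,*
$$N^v\le(1+\eta)N^m,\qquad\text{where }\ \eta=\phi(1+\rho)\frac gW .$$
*The inequality is strict if $\phi>0$.*

The merged firm values success less than the RJV. It therefore does more research only in periods in which the RJV has exhausted its funds, and it pays for the difference out of the rent. The additional projects are expensive, because otherwise the RJV would have borrowed to pursue them.

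### 4.2 Merger vs. R&D Cooperation

By Assumption 1(iii), expected consumer surplus under the two organizations satisfies
$$U^v=\bar w\,CS_I-\Gamma N^v,\qquad U^m\le\bar w\,CS_I-(\Gamma+L)N^m,\tag{2}$$
with equality if $CS_I=CS_I^m$. Define
$$\Lambda=\frac Lg\cdot\frac W\Gamma\quad\text{if }\Gamma>0,\qquad\Lambda=\infty\quad\text{otherwise.}$$

**Proposition 1 (Comparison of merger and RJV).** *Suppose Assumption 1 holds.*

*(i) If $\phi(1+\rho)\le\Lambda$, the RJV dominates the merger.*

*(ii) Suppose $\Pi_I=\Pi_I^m$ and $CS_I=CS_I^m$. If $\phi(1+\rho)>\Lambda$ and $(1+\rho)W^m>W$, there is a research environment with $T=1$ in which consumers strictly prefer the merger.*

A dollar of rent costs consumers $L/g$. It buys research that is worth at most $\phi(1+\rho)$ to the firms and at most $\phi(1+\rho)\Gamma/W$ to consumers. Part (i) says that this comparison is valid over any number of rounds. Part (ii) says that it cannot be improved when the two organizations behave alike after success and the merged firm's incentive is not much weaker.

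With the exogenous budgets of BLS, $\phi=0$, part (i) applies at every $\rho$. The ambiguity in their comparison arises only when the RJV appropriates so little of its innovation that Assumption 1(ii) fails.

The RJV is also a realistic alternative. Suppose that the parties' joint profit cannot exceed $\Pi_I$ once any of them has innovated. The RJV can then copy the union of the portfolios they would choose under R&D competition. It innovates at the same time, spends and borrows no more, and earns at least as much.

### 4.3 Symmetric Markets

We now evaluate $\Lambda$ when all firms in a symmetric industry are parties. Their constant marginal cost is $c$, and the innovation lowers it to $c-I$. The size $I>0$ is fixed or drawn upon success from a distribution with bounded support. If all firms charge $p$, total demand is $Q(p)$ and consumer surplus is $\int_p^\infty Q<\infty$. Let $h=-Q/Q'$.

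**Assumption 2 (Regularity of the symmetric market).**

(i) On the interval where $0<Q<\infty$, we have $Q'<0$, and $h$ is continuous and piecewise continuously differentiable with $h'<1$.

(ii) At any marginal cost $c'$ between the lowest possible $c-I$ and $c$, the merged firm charges for all products the price $p^m(c')$ that solves $p-h(p)=c'$.

(iii) At any such common cost $c'$, separate firms charge a common price $P(c')$. The function $P$ is continuous and increasing, and $c'\le P(c')<p^m(c')$.

Part (iii) covers the standard models of price and quantity competition. The current price is $p_0=P(c)$. The monopoly *pass-through rate* at price $p$ is
$$\tau(p)=\frac1{1-h'(p)} .$$
Demand is log-concave if $\tau\le1$ and concave if $\tau\le1/2$.

Here the RJV never coordinates prices. After success, it sets a per-unit royalty for its members and sells the royalty stream to outside investors at fair value. Members therefore treat the royalty as a cost. They remain free to use the old technology, so the royalty cannot exceed $I$. An authority can permit this arrangement without knowing demand or verifying the innovation.

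**Lemma 3 (Royalties).** *Under Assumption 2, the price after a success of the RJV is $\min\{p_0,p^m(c-I)\}$, and Assumption 1 holds.*

Define $\kappa(\tau)=\tau^{\tau/(\tau-1)}-\tau$, with $\kappa(1)=e-1$ by continuity.

**Proposition 2 (Sharp bound in symmetric markets).** *Fix $\tau_1,\tau_2>0$. Consider the markets that satisfy Assumption 2, with $\tau(p)\ge\tau_1$ for $p_0<p<p^m(c)$ and $\tau(p)\le\tau_2$ for $p<p_0$.*

*(i) In every such market, $\Lambda>\kappa(\tau_1)/\tau_2$. Hence the RJV dominates the merger if $\phi(1+\rho)\le\kappa(\tau_1)/\tau_2$.*

*(ii) If $\phi(1+\rho)>\kappa(\tau_1)/\tau_2$, there are such a market and a research environment in which consumers strictly prefer the merger.*

Pass-through above the current price determines what the rent costs consumers, as $L/g\ge\kappa(\tau_1)$. Pass-through below it limits their share of the innovation, as $\Gamma/W<\tau_2$. If pass-through is non-decreasing, its current value can serve as both $\tau_1$ and $\tau_2$. This is the case for linear, exponential, logistic and constant-elasticity demand.

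**Corollary 1 (Critical external finance premium).** *Suppose Assumption 2 holds and $\phi\le1$.*

*(i) If $\tau(\cdot)$ is non-decreasing and $\tau_0=\tau(p_0)$, the RJV dominates the merger whenever*
$$\rho\le\tau_0^{1/(\tau_0-1)}-2 .$$
*In particular, $\rho\le e-2$ suffices if demand is also log-concave, and $\rho\le2$ suffices if it is also concave.*

*(ii) If $\tau(\cdot)\le\bar\tau\le1$, with no monotonicity, the RJV dominates the merger whenever $\rho\le1/\bar\tau-1$. In particular, $\rho\le1$ suffices for all concave demand functions.*

*For $\phi=1$, none of these bounds can be replaced by a larger positive number.*

The bound in (i) takes the following values.

| Pass-through $\tau_0$ | 0.25 | 0.5 | 0.75 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| Critical premium | 435% | 200% | 116% | 72% | 25% | 0% |

By part (ii), log-concavity alone gives no positive bound. If demand falls off a cliff just above the current price, the merger raises its rent with almost no deadweight loss.

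### 4.4 Examples

**Cournot competition.** With linear demand and $n$ firms, the standard expressions give $L/g=(3n+1)/(2n-2)$, and $W/\Gamma>2$ whenever $\Gamma>0$. Hence $\Lambda>(3n+1)/(n-1)$. In the duopoly example of BLS, with $\phi\le1$, the RJV dominates for every premium up to $600\%$.

**Homogeneous price competition.** Let $Q(p)=e^{c-p}$ and $p_0=c$. Then $g=1/e$ and $L=1-1/e$. For $I\le1$, we have $\Lambda=\infty$. For $I>1$, we have $W=e^{I-1}$ and $\Gamma=e^{I-1}-1$, so that $\Lambda=(e-1)/(1-e^{1-I})$. The bound $e-2$ is thus approached with intense competition and a very large innovation.

## 5 Further Results

### 5.1 Asymmetric Firms and Outsiders

Most mergers leave some rivals in the market. We therefore consider price competition among multiproduct firms with logit demand. Product $\ell$ has arbitrary quality $\alpha_\ell$ and cost $c_\ell$. Its share is $e^{\alpha_\ell-p_\ell}/H$, where $H=1+\sum_ke^{\alpha_k-p_k}$. Consumer surplus is $\log H$. A firm's *type* is the sum of $e^{\alpha_\ell-c_\ell}$ over its products.

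The parties are any $n\ge2$ firms. The innovation is any fixed change in their costs, qualities or product range that raises the sum of their types. In this section, the RJV includes joint exploitation: after success, and only then, the parties market their products together. Hence $\Pi_I=\Pi_I^m$ and $CS_I=CS_I^m$. Unlike the royalty arrangement, this requires that success can be verified.

Let $\sigma$ be the largest pre-merger share of an outsider, with $\sigma=0$ if there is none. Shares include the outside option, so $\sigma$ is smaller than the conventional market share whenever there is an outsider.

**Proposition 3 (Logit oligopoly).** *Assumption 1 holds in every logit market. Moreover:*

*(i) $\Lambda>3(1-\sigma)^2/(1-\sigma+\sigma^2)$. Hence, for $\phi\le1$, the RJV dominates the merger whenever*
$$\rho\le\frac{(2-\sigma)(1-2\sigma)}{1-\sigma+\sigma^2}.$$

*(ii) Let $\phi=1$ and $(\sqrt5-1)/2<\sigma<1$. For every $\rho>0$, there are a logit market with this value of $\sigma$, an innovation and a research environment in which consumers strictly prefer the merger.*

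The bound in (i) is $200\%$ without outsiders, $108\%$ at $\sigma=1/4$ and $71\%$ at $\sigma=1/3$. It is positive as long as $\sigma<1/2$. We do not claim that it is sharp.

Part (ii) shows that some restriction on outsiders is necessary. A dominant outsider has a high markup and cuts it sharply when the parties innovate. Consumers then gain far more from the innovation than the parties do, so even a small financial friction can make the merger worthwhile.

### 5.2 General Research Technologies and Financing

Lemma 2 uses the divisibility of research. With a lumpy project, a little extra cash may trigger a large investment. We now show that this does not rescue the defence if the authority is sufficiently uncertain about budgets.

Let the organization choose a plan $a$ from an arbitrary set. A plan may involve indivisible projects, several stages and learning from failures. It yields an expected discounted waiting time $N(a)\in(0,\bar w]$. Until success, internal funds arrive at rate $b+\phi\Pi_0$ for the RJV and $b+\phi\Pi_0^m$ for the merged firm, where $b\ge0$.

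With funds arriving at rate $f$, the expected research and financing cost of plan $a$ is $K(a,f)$. The function $K$ is the same for both organizations and may reflect saving, default or borrowing against the innovation. We require only that
$$0\le K(a,f)\le(1+\rho)\bar B\,N(a)\tag{3}$$
for some $\bar B>0$. This holds if no plan spends at a rate above $\bar B$ and funds cost at most $1+\rho$ per dollar on average. Organization $j$ minimizes $W^jN(a)+K$. We assume that optimal plans exist and that the chosen waiting times are measurable in $b$.

**Proposition 4 (Uncertain budgets).** *Suppose Assumption 1 and (3) hold. Let $b$ have a single-peaked density that is bounded by $\bar\psi$. If $\phi(1+\rho)\bar B\bar\psi\le\Lambda$, then consumer surplus, averaged over $b$, is at least as high under the RJV as under the merger.*

For instance, suppose that $b$ is uniform on $[0,\bar B]$, so that it ranges from no funds to enough for any plan. Then $\bar B\bar\psi=1$, and the sufficient conditions in Propositions 1–3 apply unchanged. Intuitively, the larger the investment that the rent can trigger, the less likely it is that the budget lies just below the trigger point.

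## 6 Conclusion

This paper asks when the profits from a merger can finance enough research to compensate consumers, given that the firms could form an RJV instead. The answer is a threshold for the external finance premium that does not depend on project costs or budgets. For industry-wide mergers in symmetric markets with non-decreasing pass-through and log-concave demand, the threshold is at least $e-2$, and this is sharp. A similar bound holds in logit markets without large outsiders. In these markets, parties who invoke the deep-pocket defence would have to show that they are forgoing projects with expected returns above roughly $70\%$.

The analysis has limits. It concerns consumer surplus and a single innovation, and it leaves out research by outsiders and collusion within the RJV. Benefits to other markets can be included in $CS_I$ and $CS_I^m$, but they lower the numerical thresholds. If projects lead to different innovations, a merger may also change the direction of research, which is a separate argument from the one examined here.

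## A Proofs

### A.1 Proof of Lemma 1

The objective in (1) is strictly convex. Its derivative is $C_t(\theta)-J_{t+1}^j$ below $\theta_j^B$ and $(1+\rho)C_t(\theta)-J_{t+1}^j$ above $\theta_j^B$. The minimizer is therefore $\theta_j^\rho$ if $\theta_j^B<\theta_j^\rho$, it is $\theta_j^u$ if $\theta_j^B>\theta_j^u$, and it is $\theta_j^B$ otherwise. ∎

### A.2 Proof of Lemma 2

Define $N_T^j=w_T$ and $N_t^j=w_t+(1-\theta_t^j)N_{t+1}^j$, so that $N^j=N_0^j$. Since $W^m<W$ and $B_t^m\ge B_t^v$, backward induction in (1) gives $J_t^m\le J_t^v$. Since costs are non-negative, it also gives $J_t^v\ge WN_t^v$.

We first show that, for every $t<T$,
$$(\theta_t^m-\theta_t^v)N_{t+1}^v\le\eta w_t.\tag{4}$$
This is clear if $\theta_t^m\le\theta_t^v$, so suppose $\theta_t^m>\theta_t^v$. From $J_{t+1}^m\le J_{t+1}^v$, we have $\theta_m^\rho\le\theta_v^\rho$ and $\theta_m^u\le\theta_v^u$. Lemma 1 then has two implications.

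- As $\theta_t^m>\theta_t^v\ge\theta_v^\rho\ge\theta_m^\rho$, we have $\theta_t^m=\min\{\theta_m^B,\theta_m^u\}$. Hence $G_t(\theta_t^m)\le B_t^m$.
- As $\theta_t^v<\theta_t^m\le\theta_m^u\le\theta_v^u$, we have $\theta_t^v\ge\theta_v^B$. Hence $G_t(\theta_t^v)\ge B_t^v$.

Every project above $\theta_t^v$ costs at least $C_t(\theta_v^\rho)=J_{t+1}^v/(1+\rho)$. Therefore
$$(\theta_t^m-\theta_t^v)\frac{WN_{t+1}^v}{1+\rho}\le G_t(\theta_t^m)-G_t(\theta_t^v)\le B_t^m-B_t^v=\phi w_tg,$$
which is (4).

Clearly $N_T^v\le(1+\eta)N_T^m$, strictly so if $\eta>0$. If this inequality holds at $t+1$, then (4) gives
$$
\begin{aligned}
N_t^v&=w_t+(\theta_t^m-\theta_t^v)N_{t+1}^v+(1-\theta_t^m)N_{t+1}^v\\
&\le(1+\eta)w_t+(1-\theta_t^m)(1+\eta)N_{t+1}^m=(1+\eta)N_t^m .
\end{aligned}
$$
Strictness is preserved because $\theta_t^m<1$. ∎

### A.3 Proof of Proposition 1

(i) By (2), it suffices to show $\Gamma N^v<(\Gamma+L)N^m$. Note that $\Gamma+L=CS_I-CS_0^m\ge0$. If $\Gamma\le0$, then $\Gamma N^v\le0\le(\Gamma+L)N^m$, and one inequality is strict because $L>0$.

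If $\Gamma>0$, the condition $\phi(1+\rho)\le\Lambda$ is equivalent to $\eta\Gamma\le L$. By Lemma 2,
$$\Gamma N^v\le(\Gamma+\eta\Gamma)N^m\le(\Gamma+L)N^m .$$
The first inequality is strict if $\phi>0$, and the second is strict if $\phi=0$.

(ii) The two conditions allow us to choose $\bar c$ with
$$\frac W{1+\rho}<\bar c<W^m\qquad\text{and}\qquad\frac{\phi g\Gamma}{\bar c}>L .$$
Let $T=1$, $w_0=1$ and $w_1=w$. Set $\theta_b=1-w^{-2}$ and $\theta_a=\theta_b-\phi g/(w\bar c)$, with $w$ large enough that $\theta_a>3/4$. Take any admissible cost function with $C_0(1/2)=wW/(1+\rho)$ and $C_0(\theta_b)=w\bar c$. Let $B_0=G_0(\theta_a)-\phi\Pi_0$. This is non-negative for large $w$, since $G_0(\theta_a)\ge wW/(4+4\rho)$.

For the RJV, $\theta_v^\rho=1/2<\theta_v^B=\theta_a<\theta_v^u$, so that $\theta_0^v=\theta_a$. For the merged firm, $G_0(\theta_b)\le G_0(\theta_a)+\phi g=B_0^m$ and $C_0(\theta_b)<wW^m$, so that $\theta_0^m\ge\theta_b$. Hence $N^v-N^m\ge\phi g/\bar c$ and $N^m\le1+1/w$. As (2) holds with equality,
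$$U^m-U^v=\Gamma(N^v-N^m)-LN^m\ge\frac{\phi g\Gamma}{\bar c}-L\Big(1+\frac1w\Big).$$
This is positive for large $w$. ∎

### A.4 Proof of Lemma 3

Fix $I$ and write $p_I=p^m(c-I)$. Royalties in $[0,I]$ induce exactly the prices in $[P(c-I),p_0]$. Joint profit, including royalties, is $(p-c+I)Q(p)$. As $p-h(p)$ is strictly increasing, this function is single-peaked, with its peak at $p_I>P(c-I)$. The RJV thus chooses $\min\{p_0,p_I\}$.

Assumption 1(i) follows from $p_0<p^m(c)$. Assumption 1(iii) follows from $\min\{p_0,p_I\}\le p_I<p^m(c)$. By the envelope theorem, $W^m=\int_0^IQ(p^m(c-i))\,di>0$. If $p_I\ge p_0$, then $W=IQ(p_0)>W^m$. If $p_I<p_0$, then $W=W^m+g>W^m$. Taking expectations preserves all of these inequalities. ∎

### A.5 Proof of Proposition 2

Differentiation gives the identity
$$(Qh)'=-Q/\tau.\tag{5}$$

(i) *Step 1: $L/g\ge\kappa(\tau_1)>1$.* Write $p^m=p^m(c)$. Choose units so that $p^m-c=h(p^m)=1$ and $Q(p^m)=1$. On $[c,p^m]$, define
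$$\tilde h(p)=\frac1{\tau_1}+\Big(1-\frac1{\tau_1}\Big)(p-c)>0,\qquad\tilde Q(p)=\exp\int_p^{p^m}\frac{d\xi}{\tilde h(\xi)} .$$
This demand function has constant pass-through $\tau_1$. On $[p_0,p^m]$ we have $h'\ge\tilde h'$, and the two functions agree at $p^m$. Hence $h\le\tilde h$ and $Q\ge\tilde Q$ there. As $p_0\ge c$,
$$L\ge\int_{p_0}^{p^m}\tilde Q\,dp,\qquad g\le1-(p_0-c)\tilde Q(p_0)=\int_{p_0}^{p^m}\tilde Q(p)\Big[1-\frac{p-c}{\tilde h(p)}\Big]dp .$$
So $g/L$ is at most the $\tilde Q$-weighted average of the bracket over $[p_0,p^m]$. The bracket decreases strictly from $1$ at $c$ to $0$ at $p^m$. The average is therefore largest when $p_0=c$, and it is below one.

For $p_0=c$, the second integral equals $1$. By (5), the first equals $\tau_1(\tilde Q(c)\tilde h(c)-1)=\tilde Q(c)-\tau_1$. Direct integration gives $\tilde Q(c)=\tau_1^{\tau_1/(\tau_1-1)}$, so the first integral is $\kappa(\tau_1)$.

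*Step 2: $\Gamma<\tau_2W$.* It suffices to show this for each $I$. If $p_I\ge p_0$, then $\Gamma=0<W$. Otherwise, (5) gives
$$\Gamma=\int_{p_I}^{p_0}Q\,dp\le\tau_2\big[Q(p_I)h(p_I)-Q(p_0)h(p_0)\big].$$
The first term in the bracket equals $\Pi_I$. The second exceeds $\Pi_0$, because $p_0<p^m$ implies $h(p_0)>p_0-c$.

Steps 1 and 2 give $\Lambda>\kappa(\tau_1)/\tau_2$. Proposition 1(i) yields the rest.

(ii) Let $h$ be continuous and piecewise linear, with $h(c)=1/\tau_1$, slope $1-1/\tau_1$ above $c$ and slope $1-1/\tau_2$ below $c$. On the interval where $h>0$, let $Q(p)=\exp(-\int_c^pd\xi/h(\xi))$. Take homogeneous price competition, $P(c')=c'$. Then $\Pi_0=0$ and, by Step 1, $L/g=\kappa(\tau_1)$.

For any $p_I<c$ in the interval, set $c-I=p_I-h(p_I)$. This cost also lies in the interval, because $p-h(p)$ is increasing and $h$ vanishes at a finite lower endpoint. Adding a constant to all prices and costs makes it non-negative. By Lemma 3, the two organizations have the same payoffs after success. By (5),
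$$W=Q(p_I)h(p_I)=\frac1{\tau_1}\exp\int_{p_I}^c\frac{d\xi}{\tau_2h(\xi)},\qquad\Gamma=\tau_2\Big(W-\frac1{\tau_1}\Big).$$
The integral diverges as $p_I$ falls to the lower end of the interval, whether that end is finite or not. Hence $W\to\infty$, $\Lambda\to\kappa(\tau_1)/\tau_2$ and $W^m/W=1-g/W\to1$. Both conditions of Proposition 1(ii) eventually hold. ∎

### A.6 Proof of Corollary 1

For (i), apply Proposition 2 with $\tau_1=\tau_2=\tau_0$, and note that $\kappa(\tau)/\tau=\tau^{1/(\tau-1)}-1$. This is decreasing in $\tau$, because $\log\tau/(\tau-1)$ is. It equals $e-1$ at $\tau=1$ and $3$ at $\tau=1/2$. The example in A.5 then has constant pass-through, which shows sharpness.

For (ii), pass-through has some positive lower bound $\tau_1$ on $[p_0,p^m]$. Take $\tau_2=\bar\tau$ and use $\kappa(\tau_1)>1$. Sharpness follows from the example in A.5, because $\kappa(\tau_1)\to1$ as $\tau_1\to0$. ∎

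### A.7 Proof of Proposition 3

We use the following result of Nocke and Schutz (2018). The logit pricing game has a unique equilibrium. A firm with type $A_i$ and total share $s_i$ earns $x_i=s_i/(1-s_i)$, and the equilibrium is characterized by
$$s_iH=A_ie^{-1-x_i}\ \text{ for all }i,\qquad\sum_is_i+1/H=1.\tag{6}$$

*Preliminaries.* Let $z=\log H$. By (6), an outsider's share is a function of $z$ alone, with
$$\frac{ds_i}{dz}=-s_i\,u(s_i),\qquad u(s)=\frac{(1-s)^2}{1-s+s^2}.$$
The function $u$ is decreasing, and $u(0)=1$. Let $y(z)$ be the combined share of the outsiders and the outside option, whose share is $e^{-z}$. Then $\bar u(z)=-y'/y$ is a weighted average of $u(0)$ and the outsiders' $u(s_i)$. Define $x(z)=1/y(z)-1$ and $R(z)=e^zy(z)$. Then
$$x'=(1+x)\bar u>0,\qquad(\log R)'=1-\bar u\ge0,\qquad z=\log R+\log(1+x).\tag{7}$$
By (6), if the parties act as one firm of type $A$, they earn $x(z)$, where $z$ solves
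$$x(z)e^{1+x(z)}R(z)=A.\tag{8}$$
The left-hand side is strictly increasing wherever $x>0$.

Let $z_0$, $z_m$ and $z_I$ be the values of $z$ before the merger, after the merger and after success. From now on, $s_i$ and $x_i$ are the parties' pre-merger shares and profits. Put
$$S=\sum_is_i,\qquad X=x(z_0)=\frac S{1-S},\qquad x_m=x(z_m).$$
Then $\Pi_0=\sum_ix_i<X$ and $\Pi_0^m=x_m$. Define $\hat x$ by
$$\hat xe^{\hat x}=(1+X)\sum_is_ie^{x_i}=X\sum_i\frac{s_i}Se^{x_i}.$$
By (6), the merged type is $\sum_iA_i=\hat xe^{1+\hat x}R(z_0)$.

As each $x_i<X$, we have $\hat x<X$. Hence (8) gives $z_m<z_0$ and $x_m<X$. With $\Delta=\log R(z_0)-\log R(z_m)\ge0$, it also gives
$$\Delta=\log(x_m/\hat x)+x_m-\hat x,\tag{9}$$
so that $x_m\ge\hat x$. Next, $\sum_is_ix_i=\Pi_0-S$ and $1/S=1+1/X$. Jensen's inequality thus yields
$$\hat xe^{\hat x}\ge Xe^{\Pi_0/X-1}e^{\Pi_0}>\Pi_0e^{\Pi_0}.$$
In sum,
$$\Pi_0<\hat x\le x_m<X.\tag{10}$$
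Hence $g=x_m-\Pi_0>0$ and $L=z_0-z_m>0$. By (8), $z_I>z_m$. Therefore $W^m>0$, $W=W^m+g$ and $CS_I=CS_I^m>CS_0^m$. This verifies Assumption 1.

(i) *Step 1: $X-\hat x\ge3(\hat x-\Pi_0)$.* Let $E=X-\Pi_0$. For each party,
$$s_ie^{x_i-\Pi_0}\le\frac{x_i}{(1+x_i)(1+\Pi_0-x_i)}\le\frac{x_i}{1+\Pi_0}.$$
Sum over $i$, multiply by $1+X=1+\Pi_0+E$, and use $4\Pi_0\le(1+\Pi_0)^2$. This gives
$$\hat xe^{\hat x-\Pi_0}\le\Pi_0+\frac{E\,\Pi_0}{1+\Pi_0}\le\Pi_0+\frac E4(1+\Pi_0)\le\Big(\Pi_0+\frac E4\Big)e^{E/4}.$$
Hence $\hat x\le\Pi_0+E/4$, which is the claim.

*Step 2: $(1+X)L\ge3g$.* By (9), $\Delta\ge(x_m-\hat x)(1+x_m)/x_m$. As $X>x_m$ and $(1+x_m)^2\ge4x_m$, we obtain $(1+X)\Delta\ge4(x_m-\hat x)$. By (7),
$$L=\Delta+\log\frac{1+X}{1+x_m}\ge\Delta+\frac{X-x_m}{1+X}.$$
Together with Step 1,
$$(1+X)L\ge4(x_m-\hat x)+X-x_m=3(x_m-\hat x)+(X-\hat x)\ge3g .$$

*Step 3.* If $\Gamma=z_I-z_0\le0$, then $\Lambda=\infty$. Otherwise, note that every outsider's share is at most $\sigma$ for $z\ge z_0$. By (7), $x'(z)\ge(1+X)u(\sigma)$ there. Hence
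$$W>x(z_I)-X\ge(1+X)u(\sigma)\Gamma .$$
With Step 2, this gives $\Lambda>3u(\sigma)$. The bound on $\rho$ in the proposition equals $3u(\sigma)-1$.

(ii) Take one outsider with share $\sigma$ and an outside option with share $\nu$. Let $S=1-\sigma-\nu$, and take two parties with shares $S-\varepsilon$ and $\varepsilon$. By (6), suitable types generate these shares. Neither $z_0$, $X$ nor the functions $x$ and $R$ depend on $\varepsilon$. Fix $z_I>z_0$, and let the innovation be the one that yields $z_I$ in (8).

As $\varepsilon\to0$, we have $\Pi_0\to X$. By (10), $\hat x\to X$, $x_m\to X$ and $g\to0$. Thus $z_m\to z_0$, $W\to x(z_I)-X>0$ and $W^m/W\to1$. By (9), $g\ge x_m-\hat x\ge\Delta\hat x/(1+\hat x)$. By (7), $\Delta/L\to1-\bar u_0$, where $\bar u_0=\bar u(z_0)=(\nu+\sigma u(\sigma))/(\nu+\sigma)<1$. Therefore
$$\limsup_{\varepsilon\to0}\Lambda\le\frac1{(1-\bar u_0)S}\cdot\frac{x(z_I)-X}{z_I-z_0}.$$
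As $z_I\downarrow z_0$, the right-hand side tends to $\bar u_0/[(1-\bar u_0)S(1-S)]$. As $\nu\to0$, this in turn tends to $(1-\sigma)/\sigma^2$, which is below one for $\sigma>(\sqrt5-1)/2$.

Choose first $\nu$, then $z_I-z_0$ and finally $\varepsilon$ small enough. Then $\Lambda<1$ and $(1+\rho)W^m>W$, so Proposition 1(ii) applies. ∎

### A.8 Proof of Proposition 4

Let $N^v(b)$ and $N^m(b)$ be the chosen waiting times, and put $d=\phi g$. The merged firm with budget $b$ has the same funds as the RJV with budget $b+d$. Each prefers its own plan to the other's. Adding the two inequalities gives $(W-W^m)\,[N^m(b)-N^v(b+d)]\ge0$, so that
$$N^m(b)\ge N^v(b+d).\tag{11}$$
Let $\underline N=\inf_aN(a)$. By (3) and optimality, $WN^v(b)\le(W+(1+\rho)\bar B)N(a)$ for every plan $a$. Hence
$$0\le N^v(b)-\underline N\le\frac{(1+\rho)\bar B}W\,\underline N\qquad\text{for all }b.\tag{12}$$

Let $\psi$ be the density, extended by zero to $b<0$. Each set $\{\psi>\xi\}$ is an interval. The set of points $b$ that lie in this interval while $b-d$ does not has length at most $d$. Integrating over $\xi\in(0,\bar\psi)$ gives
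$$\int\max\{\psi(b)-\psi(b-d),0\}\,db\le d\,\bar\psi .$$
Using (11), a change of variables and (12), we obtain
$$
\begin{aligned}
\mathbb EN^v-\mathbb EN^m&\le\int_0^\infty\big(N^v(b)-\underline N\big)\big(\psi(b)-\psi(b-d)\big)\,db\\
&\le\eta\bar B\bar\psi\,\underline N\le\eta\bar B\bar\psi\;\mathbb EN^m .
\end{aligned}
$$
If $\Gamma>0$, the hypothesis says that $\eta\bar B\bar\psi\,\Gamma\le L$. Hence $\Gamma\,\mathbb EN^v\le(\Gamma+L)\,\mathbb EN^m$. If $\Gamma\le0$, this inequality is immediate. The result follows from (2). ∎
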